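# A Short Proof of $\mathcal H$-Consistency Bounds for Cardinality-Aware Set Prediction and Top-$k$ Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\mathcal H$-consistency bounds of Cortes, Mao, Mohri, Mohri and Zhong (2024) for cardinality-aware set prediction. It covers all eight of their cost-sensitive comp-sum and constrained losses, with the same assumptions and constants. The proof moves a prescribed amount of mass from the selected index to the best one and solves no optimization problem. We also settle their comp-sum bound for top-$k$ classification with fixed $k$. For the logistic and sum-exponential losses, it holds even without its factor $k$. For the generalized cross-entropy loss with $q\le 1/2$, it holds as stated. For $q>1/2$ and for the mean absolute error loss, it is false whenever $1<k<n$, where $n$ is the number of classes.

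## 1 Introduction

A top-$k$ classifier returns $k$ labels and is correct when the true label is among them. Larger sets are more often correct but less informative, so it is natural to let the size depend on the input. Cortes et al. (2024) formalize this as *cardinality-aware set prediction*. For each input, a learned selector picks one of several given set predictors, and it pays both for errors and for the size of the set.

The selector is trained with a surrogate loss. The main result of Cortes et al. (2024, Section 4.3) is that two families of cost-sensitive surrogates admit *$\mathcal H$-consistency bounds* (Awasthi et al., 2022a,b), which control the target estimation error by the surrogate one. These families extend the comp-sum losses of Mao et al. (2023a) and the constrained losses of Lee et al. (2004).

The original proof repeats one procedure for each of eight losses. It exchanges two coordinates of the prediction, perturbs them by a parameter $\mu$, maximizes the improvement over $\mu$, and minimizes the result over the scores. Such two-coordinate comparisons come from Awasthi et al. (2022b) and Mao et al. (2023a). Mao et al. (2023b) turn them into a general characterization for the zero-one loss, and Mohri and Zhong (2026) still optimize over $\mu$ for cost-sensitive comp-sum losses. Earlier, Ávila Pires et al. (2013) bounded the excess error of convex cost-sensitive constrained losses by reduction to a binary-like problem with two tied scores; see also Ávila Pires and Szepesvári (2016).

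We keep the two-coordinate comparison from this literature and remove both optimizations. The minimization over scores is unnecessary because the increments of a convex function are monotone. The maximization over $\mu$ is unnecessary because a simple explicit step already gives the stated constants. No optimal surrogate error has to be computed, and no Pinsker-type or power-mean inequality is used.

The same step applies to top-$k$ classification with fixed $k$, where the logistic loss is known to be Bayes-consistent (Yang and Koyejo, 2020). Cortes et al. (2024, Section 4.2) state a quantitative bound for four comp-sum losses. That statement is false in its full generality. We prove it in every case where it is true and give counterexamples in all the others. The failure for the mean absolute error loss agrees with Zhu et al. (2023), who showed that this loss is not consistent for all $k$. The cardinality-aware bounds are unaffected.

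Section 2 recalls the losses, and Section 3 states the guarantees. The proof of the cardinality-aware bounds consists of Appendices A and D. Appendices B and C concern fixed $k$ only.

## 2 Cardinality-aware set prediction

We use the setting of Cortes et al. (2024).

### 2.1 Cardinality-aware loss function

Let $\mathcal X$ be the input space and $\mathcal Y=\{1,\dots,n\}$ the label space, with $n\ge2$. Set predictors $\mathsf g_k\colon\mathcal X\to2^{\mathcal Y}$ are given for $k$ in a finite set $\mathcal K$. A hypothesis $r\colon\mathcal X\times\mathcal K\to\mathbb R$ from a family $\mathcal R$ selects $\mathsf r(x)=\operatorname{argmax}_k r(x,k)$. Throughout, ties go to the larger index. The target loss is
$$\ell(r,x,y)=c(x,\mathsf r(x),y),$$
where $c(x,k,y)$ is the cost $1_{y\notin\mathsf g_k(x)}+\lambda\,\mathsf{cost}(|\mathsf g_k(x)|)$, normalized to lie in $[0,1]$. This range is the only property of $c$ that we use.

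### 2.2 Cost-sensitive comp-sum surrogate losses

For $q\le1$ and $z>0$, define the concave function
$$u_q(z)=\frac{z^q-1}{q}\quad(q\ne0),\qquad u_0(z)=\log z .$$
If $s$ is the softmax of the scores at $x$, the comp-sum loss of label $j$ is $-u_q(s_j)$. The four losses considered are:

- the sum-exponential loss, $q=-1$;
- the logistic loss, $q=0$;
- the generalized cross-entropy loss, $0<q<1$;
- the mean absolute error loss, $q=1$.

Their cost-sensitive versions are
$$\widetilde\ell_{\rm c\text{-}comp}(r,x,y)=-\sum_{k\in\mathcal K}\bigl(1-c(x,k,y)\bigr)\,u_q(s_k),\qquad s_k=\frac{e^{r(x,k)}}{\sum_{k'}e^{r(x,k')}} .$$

### 2.3 Cost-sensitive constrained surrogate losses

These losses are
$$\widetilde\ell_{\rm c\text{-}cstnd}(r,x,y)=\sum_{k\in\mathcal K}c(x,k,y)\,\varphi(r(x,k)),\qquad\text{subject to }\sum_{k\in\mathcal K}r(x,k)=0 .$$
The exponential, squared hinge, hinge and $\rho$-margin losses ($\rho>0$) correspond respectively to
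$$\varphi(z)=e^z,\qquad (1+z)_+^2,\qquad (1+z)_+,\qquad \min\{(1+z/\rho)_+,1\}.$$

## 3 Theoretical guarantees

### 3.1 Preliminaries

Fix a distribution on $\mathcal X\times\mathcal Y$, a loss $\ell$ and a hypothesis set $\mathcal H$. The conditional error is $\mathcal C_\ell(h,x)=\mathbb E[\ell(h,x,y)\mid x]$, and the generalization error is $\mathcal E_\ell(h)=\mathbb E_x\,\mathcal C_\ell(h,x)$. Their infima over $\mathcal H$ are $\mathcal C^*_\ell(\mathcal H,x)$ and $\mathcal E^*_\ell(\mathcal H)$. The *minimizability gap* is $\mathcal M_\ell(\mathcal H)=\mathcal E^*_\ell(\mathcal H)-\mathbb E_x\,\mathcal C^*_\ell(\mathcal H,x)\ge0$. All the bounds concern the quantity
$$\mathcal G_\ell(h):=\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\bigl[\mathcal C_\ell(h,x)-\mathcal C^*_\ell(\mathcal H,x)\bigr].$$

The expression in brackets is the *conditional regret*. For fixed $h$ and $x$, we denote it by $\delta$ for the target loss and by $\Delta$ for the surrogate $\widetilde\ell$. By Jensen's inequality, a pointwise bound $\psi(\delta)\le\Delta$ with $\psi$ convex gives $\psi(\mathcal G_\ell(h))\le\mathcal G_{\widetilde\ell}(h)$. It therefore suffices to work at one input.

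A hypothesis set is *symmetric* if the scores of the different labels are chosen independently from a common family of functions. It is *complete* if each score ranges over $\mathbb R$ at each input (Mao et al., 2023a). Together, these conditions say that every score vector is attained at every $x$. For constrained losses they are understood subject to the constraint, as in the original proof: every zero-sum vector is attained.

For the family $\mathcal H_{\rm all}$ of all measurable functions, the surrogate gaps vanish. Indeed, the surrogates are continuous in the scores, so at each $x$ one can measurably choose the first $\eta$-optimal vector from a countable dense list, for any $\eta>0$. Hence, for symmetric and complete $\mathcal H$, the gap $\mathcal M_{\widetilde\ell}(\mathcal H)$ equals the approximation error $\mathcal E^*_{\widetilde\ell}(\mathcal H)-\mathcal E^*_{\widetilde\ell}(\mathcal H_{\rm all})$. When it is zero, each bound below also holds with both gaps deleted, since $\mathcal M_\ell(\mathcal H)\ge0$.

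Every surrogate above has a conditional error of the form $\sum_j w_jf(z_j)$, where $\sum_jz_j$ is fixed. The next lemma estimates the effect of moving mass from a larger coordinate to a smaller one.

**Lemma 1.** *Let $f$ be convex on $I=\mathbb R$ or $I=(0,\infty)$, and let $F(z)=\sum_jw_jf(z_j)$ with all $w_j\ge0$. Let $a\ne b$ and $z_b\le m\le z_a$, and let $\epsilon\ge0$ satisfy $m-\epsilon\in I$. Replacing $(z_a,z_b)$ by $(z_a-\epsilon,z_b+\epsilon)$ lowers $F$ by at least*
$$w_a\bigl[f(m)-f(m-\epsilon)\bigr]-w_b\bigl[f(m+\epsilon)-f(m)\bigr].\tag{1}$$
*For $f=-u_q$ and $\epsilon=mt$ with $0\le t<1$, this quantity equals*
$$m^q\bigl[w_b\,u_q(1+t)+w_a\,u_q(1-t)\bigr].\tag{2}$$

Appendix A gives the proof. The point $m$ may be chosen anywhere between the two coordinates, which lets (2) serve both positive and negative $q$.

### 3.2 Guarantees for top-$k$ surrogate losses

For $h\colon\mathcal X\times\mathcal Y\to\mathbb R$, the top-$k$ loss $\ell_k(h,x,y)$ is $0$ if $y$ is among the $k$ highest-scoring labels and $1$ otherwise. Let $\widetilde\ell_{\rm comp}(h,x,y)=-u_q(s_y)$. For $q<1$, put
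$$\alpha=\frac1{1-q},\qquad Z(t)=\frac{(1+t)^\alpha+(1-t)^\alpha}{2}.$$
Cortes et al. (2024, Section 4.2) state, for all $1\le k\le n$, the bound
$$\mathcal G_{\ell_k}(h)\le k\,\psi^{-1}\bigl(\mathcal G_{\widetilde\ell_{\rm comp}}(h)\bigr),\tag{3}$$
where, for $t\in[0,1]$,
$$\psi(t)=\begin{cases}1-\sqrt{1-t^2},&q=-1,\\[2pt] \frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t),&q=0,\\[2pt] \bigl(Z(t)^{1-q}-1\bigr)/(qn^q),&0<q<1,\\[2pt] t/n,&q=1.\end{cases}$$
We set $\psi^{-1}(v)=1$ for $v>\psi(1)$.

**Theorem 2.** *Let $\mathcal H$ be symmetric and complete, and let $1\le k\le n$.*

*(i) If $q\in\{-1,0\}$ or $k\in\{1,n\}$, then (3) holds for every distribution and every $h\in\mathcal H$, even without the factor $k$.*

*(ii) If $0<q\le1/2$, then (3) holds for every distribution and every $h\in\mathcal H$.*

*(iii) In each remaining case, namely $1/2<q\le1$ and $1<k<n$, (3) fails for some distribution and some $h\in\mathcal H$.*

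Parts (i) and (ii) are proved in Appendix B, and part (iii) in Appendix C. For (i), we pair each wrongly included label with a wrongly omitted one. The pairs are disjoint, so their gains under Lemma 1 add up, and this removes the factor $k$.

For a numerical instance of (iii), take $q=1$, $n=3$, $k=2$ and a single input. Let the label probabilities be $(0.6,0.4,0)$ and let $s=(0.97,0.01,0.02)$. The left side of (3) is $0.4$, while the right side is $6\times0.014=0.084$. The original argument bounds the softmax probability of the $i$-th ranked label below by $1/n$, which is guaranteed only for $i=1$.

### 3.3 Guarantees for cardinality-aware surrogate losses

The next two theorems are the main guarantees of Cortes et al. (2024, Section 4.3), with their assumptions and constants.

**Theorem 3.** *Let $\mathcal R$ be symmetric and complete. For every distribution and every $r\in\mathcal R$, the loss $\widetilde\ell=\widetilde\ell_{\rm c\text{-}comp}$ satisfies*
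$$\mathcal E_\ell(r)-\mathcal E^*_\ell(\mathcal R)+\mathcal M_\ell(\mathcal R)\le\gamma\bigl(\mathcal E_{\widetilde\ell}(r)-\mathcal E^*_{\widetilde\ell}(\mathcal R)+\mathcal M_{\widetilde\ell}(\mathcal R)\bigr).\tag{4}$$
*Here $\gamma(t)=2\sqrt t$ for $q\in\{-1,0\}$, $\gamma(t)=2\sqrt{|\mathcal K|^qt}$ for $0<q<1$, and $\gamma(t)=|\mathcal K|\,t$ for $q=1$. For $\mathcal R=\mathcal R_{\rm all}$, both gaps may be deleted.*

**Theorem 4.** *Under the same assumptions, (4) holds for $\widetilde\ell=\widetilde\ell_{\rm c\text{-}cstnd}$. Here $\gamma(t)=2\sqrt t$ for the exponential and squared hinge losses, and $\gamma(t)=t$ for the hinge and $\rho$-margin losses. For $\mathcal R=\mathcal R_{\rm all}$, both gaps may be deleted.*

Both theorems are proved in Appendix D. The selected index has the largest score, yet its expected cost exceeds the best one by $\delta$. For the losses with a square-root rate, moving mass to the best index gains a linear term of slope $\delta$ and loses a quadratic term. A step of order $\delta$ thus gains order $\delta^2$. For the other losses, a full step gains order $\delta$.

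One might instead normalize the weights $1-\mathbb E[c(x,k,y)\mid x]$ and quote a zero-one bound or Pinsker's inequality. For the logistic loss this gives the constant $\sqrt{2W}$ in place of $2$, where the total weight $W$ can be close to $|\mathcal K|$. That shortcut therefore does not recover Theorem 3.

## 4 Conclusion

One transfer of mass between two indices proves all eight cardinality-aware $\mathcal H$-consistency bounds with their original constants. Applied to disjoint pairs, it also gives top-$k$ bounds for the logistic and sum-exponential losses that do not depend on $k$. For the other comp-sum losses and $1<k<n$, the published top-$k$ bound holds exactly when $q\le1/2$.

## Appendix A. Proof of Lemma 1

Since $f$ is convex, $z\mapsto f(z+\epsilon)-f(z)$ is non-decreasing. Hence
$$f(z_a)-f(z_a-\epsilon)\ge f(m)-f(m-\epsilon),\qquad f(z_b+\epsilon)-f(z_b)\le f(m+\epsilon)-f(m),$$
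which gives (1). The identity $u_q(mz)-u_q(m)=m^qu_q(z)$ gives (2). ∎

## Appendix B. Proofs of $\mathcal H$-consistency bounds for comp-sum losses

We first write $\psi$ as a transform of the kind used by Bartlett et al. (2006). For $\delta\in[0,1]$, let
$$T_q(\delta)=\sup_{0\le t<1}\Bigl[\tfrac{1+\delta}2\,u_q(1+t)+\tfrac{1-\delta}2\,u_q(1-t)\Bigr].$$
For $q=1$, this equals $\delta$. For $q<1$, the bracket is concave in $t$ and stationary at $1\pm t=(1\pm\delta)^\alpha/Z(\delta)$; when $\delta=1$, take the limit $t\to1$. Substituting gives $T_0=\psi$ for $q=0$, and $T_q=(Z^{1-q}-1)/q$ for $q\neq0$. Thus
$$\psi=\kappa T_q,\qquad\text{where }\kappa=2\text{ for }q=-1\text{ and }\kappa=n^{-q}\text{ for }q\ge0 .$$
In particular, $\psi$ is convex, being a supremum of affine functions. It vanishes only at $0$, so it is strictly increasing.

Now fix $x$, with label probabilities $p$ and softmax vector $s$. Let $H$ be the set of $k$ predicted labels and $P$ a set of $k$ most probable labels. Match $H\setminus P$ with $P\setminus H$ arbitrarily, forming at most $k$ disjoint pairs $(a_i,b_i)$. Since every set of $k$ labels can be predicted,
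$$s_{a_i}\ge s_{b_i},\qquad \delta_i:=p_{b_i}-p_{a_i}\ge0,\qquad \delta=\sum_i\delta_i .$$
If there are no pairs, as happens for $k=n$, then $\delta=0$ and there is nothing to prove.

**Proof of Theorem 2(i).** For $q\in\{-1,0\}$, take $m_i=s_{b_i}\le1/2$. For $q>0$ and $k=1$, take $m_1=s_{a_1}\ge1/n$. In both cases $m_i^q\ge\kappa$.

Fix $t\in[0,1)$ and apply Lemma 1, with $z=s$ and $w=p$, to each pair for which the bracket in (2) is positive. The result is a positive probability vector, hence an attainable softmax. With $\sigma=\sum_i(p_{a_i}+p_{b_i})\le1$, we obtain
$$\frac\Delta\kappa\ge\sum_i\bigl[p_{b_i}u_q(1+t)+p_{a_i}u_q(1-t)\bigr]=\tfrac{\sigma+\delta}2\,u_q(1+t)+\tfrac{\sigma-\delta}2\,u_q(1-t).$$
By concavity, $u_q(1+t)+u_q(1-t)\le0$, so we may replace $\sigma$ by $1$. Taking the supremum over $t$ gives $\Delta\ge\psi(\delta)$, and Jensen's inequality concludes. ∎

**Proof of Theorem 2(ii).** By (i), we may assume $k\ge2$. Here $1<\alpha\le2$. Hölder's inequality and its equality case give $\sup_s\sum_jv_js_j^q=\|v\|_\alpha$ for $v\ge0$, where $s$ ranges over positive probability vectors.

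Let $\bar p$ be obtained from $p$ by replacing both entries of each pair by their mean, a device going back to Zhang (2004). Since $s_{a_i}\ge s_{b_i}$, we have $\sum_jp_js_j^q\le\sum_j\bar p_js_j^q\le\|\bar p\|_\alpha$. Therefore
$$q\Delta\ge\|p\|_\alpha-\|\bar p\|_\alpha .$$

Put $g=Z-1$, which is convex and non-negative with $g(0)=0$. The function $\mu\mapsto(\mu+d)^\alpha+(\mu-d)^\alpha-2\mu^\alpha$ is non-increasing on $[d,\infty)$, because $z^{\alpha-1}$ is concave. Each pair has mean at most $1/2$. Comparing with $\mu=1/2$ and $d=\delta_i/2$ gives
$$\|p\|_\alpha^\alpha-\|\bar p\|_\alpha^\alpha\ge2^{1-\alpha}\sum_ig(\delta_i)\ge\frac k2\,g(\delta/k)\ge g(\delta/k).$$
Both norms are at most $1$, so the mean value theorem and Bernoulli's inequality yield
$$q\Delta\ge\frac{g(\delta/k)}\alpha\ge\bigl(1+g(\delta/k)\bigr)^{1/\alpha}-1\ge q\,\psi(\delta/k).$$
Jensen's inequality now gives (3). ∎

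## Appendix C. Counterexamples for top-$k$ classification

Let $1<k<n$. Concentrate the distribution on one input, so that all minimizability gaps vanish, and take $p=(1-\epsilon,\epsilon,0,\dots,0)$ with $0<\epsilon<1/2$. Any score vector that ranks label 1 first and label 2 last has $\delta=\epsilon$.

**Proof of Theorem 2(iii).** Take the scores $(0,-2L,-L,\dots,-L)$ and let $L\to\infty$, so that $s\to(1,0,\dots,0)$. For $q=1$, we get $\Delta\to0$. For $1/2<q<1$, we have $\alpha>2$ and
$$\Delta\to\frac{\bigl((1-\epsilon)^\alpha+\epsilon^\alpha\bigr)^{1/\alpha}-(1-\epsilon)}q=O(\epsilon^\alpha)=o(\epsilon^2).$$
On the other hand, $u_q\ge\log$ gives $T_q(t)\ge T_0(t)\ge t^2/2$. So (3) would require $\Delta\ge\epsilon^2/(2k^2n^q)$. This fails for small $\epsilon$ and large $L$. ∎

**Remark.** Appendix E of Cortes et al. (2024) also states the bound $\mathcal G_{\ell_k}\le k\gamma(\mathcal G_{\widetilde\ell})$ for the four ordinary constrained losses, with $\gamma$ as in Theorem 4. For $k=1$, this is Theorem 4 with $\mathcal K=\mathcal Y$ and $c(x,j,y)=1_{j\ne y}$. For $k=n$, it is trivial. For $1<k<n$, the distribution above refutes it.

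To see this, note that for positive weights $v$ the minimum of $\sum_jv_j\varphi(z_j)$ over zero-sum vectors is, in the order of Section 2.3,
$$n\Bigl(\prod_jv_j\Bigr)^{1/n},\qquad \frac{n^2}{\sum_j1/v_j},\qquad n\min_jv_j,\qquad\min_jv_j .$$
These values follow from the AM–GM inequality, the Cauchy–Schwarz inequality, $\sum_j(1+z_j)_+\ge n$ and $\max_jz_j\ge0$.

Here $v=(\epsilon,1-\epsilon,1,\dots,1)$. Averaging its last $n-1$ entries gives $\bar v=(\epsilon,\beta,\dots,\beta)$ with $\beta=1-\epsilon/(n-1)$. For $\bar v$, each minimum is attained at a vector $((n-1)L,-L,\dots,-L)$ with $L>0$. This vector has the same error under $v$ and $\bar v$, and the tie rule ranks label 2 last. Its regret $\Delta$ is thus the difference between the minima for $\bar v$ and $v$. These differences are $O(\epsilon^{2+1/n})$, $O(\epsilon^4)$, $0$ and $0$, so $k\gamma(\Delta)<\epsilon$ for small $\epsilon$.

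## Appendix D. Proofs of $\mathcal H$-consistency bounds for cost-sensitive losses

Fix $r$ and $x$, and put $c_k=\mathbb E[c(x,k,y)\mid x]\in[0,1]$. Let $a=\mathsf r(x)$, and let $b$ minimize $c_k$. Every index can be selected, so $\delta=c_a-c_b$. By Section 3.1, it suffices to show that $\Delta\ge\gamma^{-1}(\delta)$. We may assume $\delta>0$, so that $a\ne b$.

### D.1 Proof of Theorem 3

The conditional error is $-\sum_kw_ku_q(s_k)$, where $w_k=1-c_k\in[0,1]$ and $w_b-w_a=\delta$. Since $s_a$ is the largest entry of $s$, we have $s_a\ge1/|\mathcal K|$ and $s_b\le1/2$. The transfer in Lemma 1 leaves a positive probability vector, which is an attainable softmax. Hence
$$\Delta\ge m^q\bigl[w_bu_q(1+t)+w_au_q(1-t)\bigr]\qquad(s_b\le m\le s_a,\ 0\le t<1).$$
Also, for $0\le t\le\delta/2$,
$$\frac{w_b}{1+t}-\frac{w_a}{1-t}=\frac{\delta-(w_a+w_b)t}{1-t^2}\ge\delta-2t.\tag{5}$$

**Case I: $0\le q<1$.** Take $m=s_a$ and $t=\delta/2$. The inequality $e^v\ge1+v$ gives $u_q\ge\log$. The bracket is therefore at least the integral of the left side of (5) over $[0,\delta/2]$, and
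$$\Delta\ge|\mathcal K|^{-q}\int_0^{\delta/2}(\delta-2t)\,dt=\frac{\delta^2}{4|\mathcal K|^q}.$$

**Case II: $q=-1$.** The bracket is $t$ times the left side of (5). Taking $m=s_b$ and $t=\delta/4$ gives $\Delta\ge2t(\delta-2t)=\delta^2/4$.

**Case III: $q=1$.** The bracket is $t\delta$. Taking $m=s_a$ and letting $t\to1$ gives $\Delta\ge\delta/|\mathcal K|$. ∎

### D.2 Proof of Theorem 4

The conditional error is $\sum_kc_k\varphi(z_k)$, where $z_k=r(x,k)$. The scores sum to zero, so the largest one, $m=z_a$, is non-negative. Moving $\epsilon$ from $z_a$ to $z_b$ preserves the constraint. For convex $\varphi$, Lemma 1 thus gives
$$\Delta\ge c_aA-c_bB,\qquad A=\varphi(m)-\varphi(m-\epsilon),\quad B=\varphi(m+\epsilon)-\varphi(m).$$

**Case I: exponential and squared hinge losses.** Take $\epsilon=\delta/2$. For the exponential loss, $B=e^m(e^\epsilon-1)$ and $A=e^{-\epsilon}B$. For the squared hinge loss, $B\ge2\epsilon$ and $A=B-2\epsilon^2$. In both cases $B\ge\epsilon$ and $A\ge(1-\epsilon)B$, so
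$$\Delta\ge B(\delta-c_a\epsilon)\ge\epsilon(\delta-\epsilon)=\delta^2/4 .$$

**Case II: hinge and $\rho$-margin losses.** For the hinge loss, $\epsilon=1$ gives $A=B=1$. For the $\rho$-margin loss we argue directly: moving $\epsilon=m+\rho$ lowers $\varphi(z_a)$ from $1$ to $0$ and raises $\varphi(z_b)$ by at most $1$. In both cases $\Delta\ge c_a-c_b=\delta$. ∎
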